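\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\D{{\bf D}}\def\E{{\bf E}}
\def\F{{\bf F}}\def\G{{\bf G}}\def\HH{{\bf H}}\def\I{{\bf I}}\def\K{{\bf K}}
\def\LL{{\bf L}}\def\M{{\bf M}}\def\N{{\bf N}}\def\PP{{\bf P}}\def\Q{{\bf Q}}
\def\R{{\bf R}}\def\Sm{{\bf S}}\def\W{{\bf W}}\def\X{{\bf X}}\def\Y{{\bf Y}}
\def\Z{{\bf Z}}\def\0{{\bf 0}}
\def\av{{\bf a}}\def\cv{{\bf c}}\def\e{{\bf e}}\def\q{{\bf q}}\def\uu{{\bf u}}
\def\vv{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}\def\z{{\bf z}}
\def\Gam{{\boldsymbol\Gamma}}\def\Del{{\boldsymbol\Delta}}\def\The{{\boldsymbol\Theta}}
\def\Pii{{\boldsymbol\Pi}}\def\Si{{\boldsymbol\Sigma}}
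\def\DM{{\mathcal D}}\def\OM{{\mathcal O}}\def\TO{\widetilde{\mathcal O}}
\def\RB{{\mathbb R}}
\def\range{\mathrm{range}}\def\rk{\mathrm{rank}}\def\ind{\mathrm{ind}}
\def\diag{\mathrm{diag}}\def\poly{\mathrm{poly}}

\title{Krylov Sketches as Warm Starts: Near-Optimal Low-Rank Approximation
in Less Than One Pass per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block Lanczos method is a standard tool for low-rank approximation in the spectral norm,
and it is usually warm-started when the matrix changes.
Wang, Zhang \& Zhang (2015) showed that a warm start removes the factor $\log n$ from the
gap-independent iteration count, but every change still costs passes through the matrix.
This paper shows that almost all of these passes are unnecessary.
One Krylov sketch, whose block size grows linearly in $s$, yields an explicit rank $k$ approximation
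after each of the next $s$ rank-one updates, with no further access to the matrix.
The approximation is within a factor $1+\epsilon$ of optimal in every unitarily invariant norm.
No spectral gap is needed, and the updates may be arbitrarily large and adaptively chosen.
A recursive version has worst-case update time $\TO(n^{\omega-1})=\OM(n^{1.372})$ for fixed $k$ and $\epsilon$.
To our knowledge, this is the first $(1+\epsilon)$ spectral norm bound under general rank-one updates
with subquadratic update time.
We also prove a lower bound with the same trade-off between space and passes,
and we show that no such saving of passes is possible for approximate singular vectors.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Low-rank approximations are often needed for a matrix that keeps changing:
rows and columns are inserted, deleted, or replaced, and entries are corrected.
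All of these are rank-one updates
\begin{equation} \label{eq:updates}
\M_t \;=\; \M_{t-1} + \uu_t \vv_t^\top \;\in\; \RB^{m\times n}, \qquad t=1,\ldots,T,
\end{equation}
where we take $m\le n$.
After each update one would like a rank $k$ matrix $\B_t$, in factored form, such that
$\|\M_t-\B_t\|_2\le(1+\epsilon)\,\sigma_{k+1}(\M_t)$.

For a single matrix the problem is well understood.
The randomized power method needs $\OM(\epsilon^{-1}\log n)$ passes \cite{halko}.
The block Lanczos method needs $\OM(\epsilon^{-1/2}\log n)$ passes \cite{musco},
and for $k=1$ this many matrix-vector products are necessary \cite{bakshi}.
Wang, Zhang \& Zhang \cite{wzz} asked what is gained from a warm start and from a big block size.
They showed that $\OM(\epsilon^{-1/2}\log(\beta/\epsilon))$ iterations suffice when the tangent
of the initial principal angle is at most $\beta$, and they argued that a big block size saves passes.
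Still, an iteration that is restarted after each update reads the matrix after each update,
which takes $\Omega(n^2)$ time for a dense square matrix.
Updating the full singular value decomposition (SVD) also takes quadratic time \cite{bunch,gu}.

The faster updating methods \cite{zha,brand} discard the tail of the matrix.
Write $\M_t=\N+\E_t$, where $\N$ is the residual of an earlier approximation
and $\E_t$ is that approximation plus the later updates.
These methods truncate $\E_t$, which can lose a constant factor at once.
For example, let $\N=\diag(1,-1)$, $\E_t=\diag(2,\,2.01)$, and $k=1$.
Truncating $\E_t$ gives error $3$, whereas $\sigma_2(\M_t)=1.01$.
A $(1+\epsilon)$ bound thus requires knowing how the tail interacts with updates that have not yet arrived.

We show that a Krylov matrix with a big Gaussian block records this interaction in advance.
Two observations are used.
First, optimal approximations in the spectral norm are far from unique.
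One of them can be built from the rows and columns of $\E_t$ alone,
and its coefficients depend on $\N$ only through the resolvent of $\N$ restricted to a low-dimensional subspace.
Second, a Gaussian Krylov matrix determines this restriction approximately,
even if the subspace is chosen later and adaptively.
The output need not be close to the truncated SVD, and we prove that this freedom is essential.

As in \cite{wzz}, we work in exact arithmetic and do not study numerical stability.
The contributions are the following.
\begin{itemize}
\item
With $\TO(n(k+s)/\epsilon^3)$ space, one run of $\OM(\epsilon^{-1/2}\log(n/\epsilon))$ passes
gives the $(1+\epsilon)$ spectral norm bound for the next $s$ updates.
The number of passes per update is therefore inversely proportional to the block size, for every spectrum.
\item
The sketch can be refreshed from a larger sketch instead of from the matrix.
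This gives the same bound with worst-case update time
$\TO\big((n^{\omega-1}+nk^{\omega-1})/\epsilon^{3}\big)$, where $\omega$ is the exponent of matrix multiplication.
\item
With oversampling to rank $\OM(k/\epsilon)$, both methods are within a factor $1+\epsilon$ of optimal
in all unitarily invariant norms at once.
\item
Any algorithm with $S\ge n$ bits of memory, $S\ll n^2$, needs $\Omega(nT/S)$ passes, even for a factor $2$.
If it must return an approximate top singular vector, it needs $\Omega(T)$ passes.
\end{itemize}

Section~\ref{sec:notation} gives the notation and the model.
Section~\ref{sec:main} states the main theorems and compares them with earlier work.
Section~\ref{sec:sketch} analyzes the random sketch, and Section~\ref{sec:bounds} uses it to prove the error bounds.
Section~\ref{sec:lower} establishes the lower bounds.
Auxiliary proofs are in the appendix.

\section{Preliminaries} \label{sec:notation}

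\subsection{Elementary Matrix Algebra}

The singular values of $\X$ are $\sigma_1(\X)\ge\sigma_2(\X)\ge\cdots$, with $\sigma_i(\X)=0$ for $i>\rk(\X)$.
The rank $k$ truncated SVD is $[\X]_k$.
For $c>0$, let $\nu(\X,c)$ be the number of singular values that are at least $c$.
Weyl's inequality gives
\begin{equation} \label{eq:weyl}
\sigma_{i+j}(\X+\F)\;\le\;\sigma_i(\X) \qquad\text{whenever } \rk(\F)\le j .
\end{equation}

The dilation of $\X\in\RB^{m\times n}$ is the symmetric matrix
\[
\widehat\X \;=\; \begin{bmatrix}\0&\X\\ \X^\top&\0\end{bmatrix}.
\]
It has norm $\|\X\|_2$, and exactly $\nu(\X,c)$ of its eigenvalues are at least $c$.
We say that $\X$ is \emph{supported} on a subspace $\DM\subset\RB^{m+n}$ if $\range(\widehat\X)\subset\DM$.
Note that $\range(\widehat\X)=\range(\X)\oplus\range(\X^\top)$.
For a symmetric matrix $\Sm$, let $\ind(\Sm)$ be the number of nonpositive eigenvalues.
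It is invariant under congruence.

\subsection{Polynomial Approximation and the Block Lanczos Method}

The next two lemmas are consequences of known results.
They are proved in Appendix~\ref{sec:app_prelim}.

\begin{lemma} \label{lem:poly}
For $0<\delta\le 1/9$ there is a polynomial $\phi$ of degree $\OM(\delta^{-1/2}\log(1/\delta))$ such that
$|(1-y)\phi(y)^2-1|\le\delta$ whenever $|y|\le 1/(1+\delta)$.
\end{lemma}

\begin{lemma} \label{lem:lanczos}
Let $\M\in\RB^{m\times n}$, $h\ge1$, and $0<\delta\le1/9$.
With $\OM(\delta^{-1/2}\log n)$ passes and $\TO(nh/\sqrt\delta)$ space, one can compute a number $\tau$
and the factors of a matrix $\B$ of rank at most $h$ such that, with probability at least $1-\rho$,
\[
(1+\delta)\,\|\M-\B\|_2 \;\le\;\tau\;\le\;(1+\delta)^3\,\sigma_{h+1}(\M).
\]
\end{lemma}

\subsection{The Model}

At time $t$ the algorithm receives $\uu_t$ and $\vv_t$.
It must then output an $m\times k$ and an $n\times k$ factor of $\B_t$.
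The updates are chosen by an \emph{adaptive adversary}, who knows $\M_0$ and all earlier outputs
but does not see the internal state of the algorithm.
When we count passes, $\M_t$ is stored externally, and a pass multiplies $\widehat\M_t$ by a block of vectors.

Time is the number of arithmetic operations, comparisons, square roots, and Gaussian samples.
We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in time $\OM(n^\omega)$;
one may take $\omega<2.372$ \cite{alman}.
The notation $\TO$ hides powers of $\log(nT/(\epsilon\rho))$, where $\rho$ is the failure probability.
For a matrix of order $\ell$, each of the following takes $\TO(\ell^\omega)$ time
\cite[Chapter 16]{bcs}, \cite{dumas}: the inverse, a Cholesky factor, a full-rank factorization,
the characteristic polynomial, and a congruence that diagonalizes a symmetric matrix.
If $\LL$ and $\R$ have $\ell=\OM(n)$ columns, a full-rank factorization of $\LL\R^\top$
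takes $\TO(n\ell^{\omega-1})$ time.

\section{Main Results} \label{sec:main}

Section~\ref{sec:main:bounds} states the upper bounds, Section~\ref{sec:main:comparison} compares them with
existing results, and Section~\ref{sec:main:lower} summarizes the lower bounds.

\subsection{Gap-Independent Bounds} \label{sec:main:bounds}

Let $1\le k\le p\le m\le n$ and $\epsilon,\rho\in(0,1)$.
Here $k$ is the target rank and $p$ is an oversampling parameter.
Both theorems bound every singular value of the residual:
\begin{equation} \label{eq:guarantee}
\rk(\B_t)\le k,\qquad
\sigma_i(\M_t-\B_t)\;\le\;(1+\epsilon)\,\max\big\{\sigma_{k+i}(\M_t),\;\sigma_{p+1}(\M_t)\big\}
\quad\text{for all } i\ge1 .
\end{equation}

\begin{theorem}[Block Lanczos] \label{thm:passes}
For every integer $s\ge1$ there is an algorithm that stores $\TO\big(n(p+s)/\epsilon^3\big)$ numbers, makes
\[
\OM\Big(\frac{\log(n/\epsilon)}{\sqrt\epsilon}\Big)
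\]
passes at each of the times $0,s,2s,\ldots$, and makes no other passes.
Against any adaptive adversary, with probability at least $1-\rho$,
its outputs satisfy \eqref{eq:guarantee} for all $t\le T$.
\end{theorem}

\begin{theorem}[Recursive Method] \label{thm:time}
There is an algorithm with preprocessing time $\TO(n^\omega/\epsilon)$ and worst-case update time
\[
\TO\Big(\frac{n^{\omega-1}+n\,p^{\omega-1}}{\epsilon^{3}}+(p-k)\,p^{\omega}\Big).
\]
Against any adaptive adversary, with probability at least $1-\rho$,
its outputs satisfy \eqref{eq:guarantee} for all $t\le T$.
\end{theorem}

The proofs, in Sections~\ref{sec:bounds:lanczos} and~\ref{sec:bounds:recursive},
combine the analysis of the sketch (Section~\ref{sec:sketch}) with the analysis of rank reduction
(Theorem~\ref{thm:extract}).
The costs do not depend on spectral gaps, condition numbers, or the size of the updates.
The bound \eqref{eq:guarantee} converts to matrix norm bounds as follows; see Appendix~\ref{sec:app_norm}.

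\begin{corollary} \label{cor:norms}
Suppose that \eqref{eq:guarantee} holds.
\begin{itemize}
\item {\bf (Spectral Norm)} For any $p\ge k$, and in particular for $p=k$,
\[
\|\M_t-\B_t\|_2\;\le\;(1+\epsilon)\,\big\|\M_t-[\M_t]_k\big\|_2 .
\]
\item {\bf (All Norms)} If $p=\min\{m,\,k+\lceil2k/\epsilon\rceil\}$, then every unitarily invariant norm satisfies
\[
\|\M_t-\B_t\|\;\le\;(1+\epsilon)^2\,\big\|\M_t-[\M_t]_k\big\| .
\]
\end{itemize}
\end{corollary}

If a data matrix $\X_t$ with $m$ rows changes by inserting and deleting columns,
we can apply the theorems to the $m\times m$ matrix $\M_t=\X_t\X_t^\top$.
The costs are then independent of the number of columns.
Let $\C$ be the left factor of $\B_t$ and $\PP=\I-\C\C^\dag$.
Since $\PP\B_t=\0$, we obtain a bound in the form used by \cite{wzz}:
\[
\|\X_t-\C\C^\dag\X_t\|_2^2\;=\;\|\PP(\M_t-\B_t)\PP\|_2\;\le\;(1+\epsilon)\,\sigma_{k+1}^2(\X_t).
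\]

\subsection{Comparisons to the Existing Bounds} \label{sec:main:comparison}

Table~\ref{tab:comparison} summarizes the known update times.

\begin{table}[t]
\caption{Time per update for a dense $n\times n$ matrix, with $k$ and $\epsilon$ fixed.}
\label{tab:comparison}
\begin{center}\small
\begin{tabular}{l l l l}
\hline
method & updates & guarantee & time\\
\hline
warm-start block Lanczos \cite{wzz} & arbitrary & $1+\epsilon$, spectral norm & $\Omega(n^2)$\\
full SVD updating \cite{bunch,gu} & rank one & full SVD & $\TO(n^2)$\\
truncated SVD updating \cite{zha,brand} & rank one & no $1+\epsilon$ bound & $\OM(n)$\\
linear sketches \cite{clarkson} & rank one, oblivious & $1+\epsilon$, Frobenius norm & $\TO(n)$\\
frequent directions \cite{ghashami} & row insertions & $1+\epsilon$, Frobenius norm & $\OM(n)$\\
dynamic power method \cite{adil} & decreasing, oblivious & top eigenpair & $\TO(n)$\\
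this work & rank one, adaptive & $1+\epsilon$, all norms & $\TO(n^{\omega-1})$\\
\hline
\end{tabular}
\end{center}
\end{table}

The earlier methods with a $(1+\epsilon)$ spectral norm bound need quadratic time per update.
Linear sketches and frequent directions are faster, but their spectral error bounds involve
$\|\M_t-[\M_t]_k\|_F$, which can be of order $\sqrt n\,\sigma_{k+1}(\M_t)$.
Adil \& Saranurak \cite{adil} maintain an approximate top eigenpair of a positive semidefinite matrix
in near-linear amortized time.
Their updates must have the form $-\vv\vv^\top$ and be fixed in advance,
and their time also depends logarithmically on the total decrease of the top eigenvalue.
As they note, dynamic matrix inversion \cite{brand2019} maintains the top eigenvalue under single-entry updates
in time $\OM(n^{1.407})$ for fixed $\epsilon$.

For fixed $\epsilon$, the spectral norm case of Theorem~\ref{thm:time} is subquadratic for all $k\le n^{0.72}$.
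For $k\le n^{0.27}$, it answers $n$ successive updates in $\TO(n^\omega)$ total time,
which is the cost of one dense SVD.
The saving in time relies on fast matrix multiplication.
The saving in passes, Theorem~\ref{thm:passes}, does not.

The closest earlier work on our rank reduction step is by Sou \& Rantzer \cite{sou}.
Their result implies
\[
\inf_{\rk(\Z)\le k}\|\M-\C\Z\|_2\;=\;\max\big\{\sigma_{k+1}(\M),\ \|\M-\C\C^\dag\M\|_2\big\}.
\]
Kacham \& Woodruff \cite{kacham} turned this into a fast static algorithm,
using a polynomial approximation of an inverse square root.
Both algorithms access $\M$ after $\C$ is known.
We need both factors and all singular values of the residual, without such access,
and we obtain them from Wedderburn's rank reduction formula \cite{chu}.
Other ingredients are also borrowed.
Counting the eigenvalues of a low-rank modification through a restricted resolvent is classical \cite{arbenz}.
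Spielman \& Srivastava \cite{spielman} estimate an inverse quadratic form by random projection.
Rebuilding a hierarchy in the background goes back to Overmars \& van Leeuwen \cite{overmars}.

\subsection{Lower Bounds} \label{sec:main:lower}

For $p\le s\le T$ and fixed $\epsilon$, Theorem~\ref{thm:passes} gives
\[
(\text{space})\times(\text{number of passes})\;=\;\TO(nT).
\]
Theorem~\ref{thm:lower_space} shows that this product is $\Omega(nT)$ for every algorithm
whose space is between $n$ and a small constant times $n^2$.
The upper bound counts real numbers and the lower bound counts bits.
Theorem~\ref{thm:lower_vector} shows that, in the same range, extra space does not help
with approximate singular vectors: they need $\Omega(T)$ passes.

\section{Analysis of the Random Sketch} \label{sec:sketch}

Throughout, $\delta=1/J\le1/9$ for an integer $J$, and $0\le\eta\le1/9$.
We allow $\mu=\infty$, with $1/\infty=0$.
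We measure the quality of a sketch by a backward error.
With this choice, the errors of successive sketches add up instead of being amplified.

\begin{definition} \label{def:sketch}
Let $\HH$ be symmetric of order $m+n$, and let $\DM\subset\RB^{m+n}$ be a subspace.
A matrix $\Y\in\RB^{(m+n)\times r}$ is an \emph{$\eta$-sketch of $\HH$ on $\DM$}, of width $r$,
if there is a matrix $\widetilde\HH\succ\0$ with $\|\widetilde\HH-\HH\|_2\le\eta$ and
\[
\|\Y^\top\x\|_2^2\;=\;\x^\top\widetilde\HH^{-1}\x\qquad\text{for all }\x\in\DM .
\]
\end{definition}

In particular, $\Y^\top$ is injective on $\DM$.
We say that a matrix $\G$ is a \emph{$\delta$-embedding} of a subspace if
$\big|\|\G^\top\z\|_2^2-\|\z\|_2^2\big|\le\delta\|\z\|_2^2$ for all $\z$ in that subspace.
The next lemma shows that a sketch can count singular values, absorb an update, and be compressed.

\begin{lemma} \label{lem:sketch}
Let $0<\mu\le\infty$, let $\Y$ be an $\eta$-sketch of $\I-\widehat\N/\mu$ on $\DM$,
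and let $\F$ be supported on $\DM$.
Put $\Sm=\I-\Y^\top\widehat\F\Y/\mu$.
\begin{enumerate}
\item[\emph{(i)}]
$\nu\big(\N+\F,\,(1+\eta)\mu\big)\;\le\;\ind(\Sm)\;\le\;\nu\big(\N+\F,\,(1-\eta)\mu\big)$.
\item[\emph{(ii)}]
If $\Sm=\C\C^\top$ with $\C$ nonsingular, then $\Y\C^{-\top}$ is an $\eta$-sketch of
$\I-(\widehat\N+\widehat\F)/\mu$ on $\DM$.
\item[\emph{(iii)}]
If $\DM'\subset\DM$ and $\G$ is a $\delta$-embedding of $\Y^\top\DM'$, then $\Y\G$ is an
$(\eta+3\delta)$-sketch of $\I-\widehat\N/\mu$ on $\DM'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the columns of $\D$ be a basis of $\DM$, and write $\widehat\F/\mu=\D\The\D^\top$ with $\The$ symmetric.
The matrices $\W_1=\Y^\top\D$ and $\W_2=\widetilde\HH^{-1/2}\D$ have the same Gram matrix $\Gam$.

(i) For $a=1,2$, the nonzero eigenvalues of $\W_a\The\W_a^\top$ are those of $\The\Gam$. Hence
\[
\ind(\Sm)\;=\;\ind(\I-\W_2\The\W_2^\top)\;=\;\ind(\widetilde\HH-\widehat\F/\mu).
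\]
The last matrix is within $\eta$ of $\I-(\widehat\N+\widehat\F)/\mu$ in the spectral norm, and the claim follows.

(ii) By the last display, $\widetilde\HH-\widehat\F/\mu\succ\0$.
From $(\I-\W_a\The\W_a^\top)\W_a=\W_a(\I-\The\Gam)$ we get
\[
\W_a^\top(\I-\W_a\The\W_a^\top)^{-1}\W_a\;=\;\Gam(\I-\The\Gam)^{-1},\qquad a=1,2 .
\]
Equating the two cases gives $\D^\top\Y\Sm^{-1}\Y^\top\D=\D^\top(\widetilde\HH-\widehat\F/\mu)^{-1}\D$.
So Definition~\ref{def:sketch} holds with $\widetilde\HH-\widehat\F/\mu$ in place of $\widetilde\HH$.

(iii) For $\x\in\DM'$ put $\z=\widetilde\HH^{-1/2}\x$.
The quadratic form $\|\G^\top\Y^\top\x\|_2^2-\|\z\|_2^2$ is at most $\delta\|\z\|_2^2$ in absolute value.
It therefore equals $\z^\top\Del\z$ for a symmetric matrix $\Del$ with $\|\Del\|_2\le\delta$.
Let $\widetilde\HH'=\widetilde\HH^{1/2}(\I+\Del)^{-1}\widetilde\HH^{1/2}\succ\0$.
Then $\|\G^\top\Y^\top\x\|_2^2=\x^\top(\widetilde\HH')^{-1}\x$ on $\DM'$.
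Part (i) with $\F=\0$ gives $\|\N\|_2/\mu\le1+\eta$, so $\|\widetilde\HH\|_2\le2+2\eta$. Thus
\[
\|\widetilde\HH'-\widetilde\HH\|_2\;\le\;(2+2\eta)\,\frac{\delta}{1-\delta}\;\le\;3\delta . \qedhere
\]
\end{proof}

The relevant threshold $\mu$ depends on future updates, so we keep a sketch for every threshold above a floor.

\begin{definition} \label{def:resolvent}
A \emph{resolvent sketch} of $\N$ on $\DM$, with floor $\tau\ge0$ and error $\eta$,
is a list $\Y_0,\ldots,\Y_J$ with the following property.
For every positive $\mu\in[\tau,\infty]$, the matrix $\Y(\mu):=\Y_{\lfloor J\tau/\mu\rfloor}$
is an $\eta$-sketch of $\I-\widehat\N/\mu$ on $\DM$.
For such a list we write
\[
\Sm_\mu(\F)\;=\;\I-\Y(\mu)^\top\,\widehat\F\,\Y(\mu)/\mu .
\]
\end{definition}

Lemma~\ref{lem:sketch}(i) with $\F=\0$ shows that
\begin{equation} \label{eq:floor}
\|\N\|_2\;\le\;(1+\eta)\,\tau .
\end{equation}
The \emph{grid} of $\tau$ consists of $\mu_0=\infty$ and $\mu_i=J\tau/i$ for $1\le i\le J$.
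If $\tau=0$, then only $\Y_0$ is used, and the grid is just $\mu_0$.

\begin{lemma} \label{lem:grid}
Suppose that $\|\N\|_2\le\tau$ and that $\Y_i$ is an $\eta$-sketch of $\I-\widehat\N/\mu_i$ on $\DM$
for each grid point $\mu_i$.
Then the $\Y_i$ form a resolvent sketch of $\N$ on $\DM$ with floor $\tau$ and error $\eta+\delta$.
\end{lemma}

\begin{proof}
If $i=\lfloor J\tau/\mu\rfloor$, then $\|\widehat\N/\mu-\widehat\N/\mu_i\|_2\le\tau/\mu-i/J\le\delta$.
\end{proof}

Finally, a Gaussian matrix embeds a subspace even when the subspace is chosen adaptively,
provided that the matrix has been observed only on that subspace.
This conditioning argument is familiar from lower bounds for matrix-vector queries, e.g.\ \cite{simchowitz}.

\begin{lemma} \label{lem:gaussian}
Let $\G\in\RB^{a\times r}$ have independent $N(0,1/r)$ entries, where $r\ge18(\ell+\alpha^2)/\delta^2$.
Suppose that each of $\z_1,\ldots,\z_\ell\in\RB^a$ is a function of the products $\G^\top\z_j$
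with the earlier vectors and of randomness independent of $\G$.
Then $\G$ is a $\delta$-embedding of the span of $\z_1,\ldots,\z_\ell$ with probability at least $1-2\exp(-\alpha^2/2)$.
\end{lemma}

\begin{proof}
Fix the independent randomness.
Orthonormalize the $\z_j$ in order, skip the dependent ones, and append further orthonormal vectors
until there are $\min\{\ell,a\}$ of them. Call them $\q_1,\q_2,\ldots$.
Each $\q_j$ is a function of $\G^\top\q_1,\ldots,\G^\top\q_{j-1}$.
By rotation invariance and induction, given these products, the restriction of $\G^\top$
to the orthogonal complement of $\q_1,\ldots,\q_{j-1}$ still has independent $N(0,1/r)$ entries.
Hence $\G^\top[\q_1,\q_2,\ldots]$ has independent $N(0,1/r)$ entries.
By \cite[Corollary 5.35]{vershynin}, with the stated probability all of its singular values are within
$(\sqrt\ell+\alpha)/\sqrt r\le\delta/3$ of $1$.
\end{proof}

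\section{Gap-Independent Error Bounds} \label{sec:bounds}

Section~\ref{sec:bounds:reduction} extracts a low-rank approximation from a resolvent sketch.
Sections~\ref{sec:bounds:lanczos} and~\ref{sec:bounds:recursive} prove the two main theorems,
which differ in how the sketch is produced.

\subsection{Rank Reduction} \label{sec:bounds:reduction}

\begin{theorem} \label{thm:extract}
Suppose that we are given a resolvent sketch of $\N$ on $\DM$ with floor $\tau$, width $r$,
and error $\eta\in(0,1/9]$.
Let $\E$ be supported on $\DM$ and given by factors with $\ell=\OM(n)$ columns.
Let $\M=\N+\E$ and $k\le p$.
A deterministic procedure computes a number $\theta$ and the factors of a matrix $\B$ such that
$\rk(\B)\le k$, $\range(\widehat\B)\subset\range(\widehat\E)$, and
\begin{align}
&\|\M-\B\|_2\le(1+\eta)\,\theta,\qquad
\tau\le\theta\le(1+6\eta)\max\{\sigma_{k+1}(\M),\,\tau\}, \label{eq:extract1}\\
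&\sigma_i(\M-\B)\;\le\;(1+14\eta)\max\{\sigma_{k+i}(\M),\,\sigma_{p+1}(\M),\,\tau\}
\quad\text{for all } i\ge1 . \label{eq:extract2}
\end{align}
The procedure does not access $\N$.
It uses the $\Y_i$ only through products $\Y_i^\top\x$ with $\x\in\range(\widehat\E)$.
Its time is $\TO\big(Jn(r+\ell)\ell^{\omega-2}+(p-k+1)\ell^\omega\big)$.
\end{theorem}

The proof rests on two lemmas.
The first removes a part of a low-rank matrix while keeping a matrix inequality.

\begin{lemma} \label{lem:split}
Let $\HH\succ\0$, and let $\PP$ and $\Q$ have $\ell$ columns each, with $[\PP,\Q]$ of full column rank.
Put $\K=\PP\Q^\top+\Q\PP^\top$ and assume that $\ind(\HH-\K)\le h<\ell$.
Then there is a matrix $\Z$ with $\ell-h$ columns such that $\Z^\top(\K-\K\HH^{-1}\K)\Z\succ\0$.
For any such $\Z$, the matrix
\[
\Pii\;=\;\Q^\top\Z\,\big(\Z^\top\PP\Q^\top\Z\big)^{-1}\Z^\top\PP
\]
is idempotent, has rank $\ell-h$, and satisfies $\PP\Pii\Q^\top+\Q\Pii^\top\PP^\top\prec\HH$.
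\end{lemma}

\begin{proof}
Since $[\PP,\Q]$ has full column rank, $\K$ has exactly $\ell$ positive eigenvalues,
and so does $\K'=\HH^{-1/2}\K\HH^{-1/2}$.
At most $h$ eigenvalues of $\K'$ are at least $1$, so at least $\ell-h$ lie in $(0,1)$.
Thus $\K'-(\K')^2$ has at least $\ell-h$ positive eigenvalues.
It is congruent to $\K-\K\HH^{-1}\K$, so $\Z$ exists.

Let $\A=\Z^\top\PP\Q^\top\Z$ and $\Si=\A+\A^\top=\Z^\top\K\Z$.
By taking a Schur complement, the condition on $\Z$ becomes
\begin{equation} \label{eq:block}
\begin{bmatrix}\HH&-\K\Z\\-\Z^\top\K&\Si\end{bmatrix}\;\succ\;\0 .
\end{equation}
In particular $\Si\succ\0$, so $\A$ is nonsingular.
Direct multiplication gives $\Pii^2=\Pii$ and $\mathrm{tr}(\Pii)=\ell-h$.

Take $\w\ne\0$ and put $\cv=\A^{-1}\Z^\top\PP\Q^\top\w$. Then
\[
\w^\top\PP\Q^\top\Z\cv=\w^\top\PP\Pii\Q^\top\w,
\qquad
\w^\top\Q\PP^\top\Z\cv=(\A\cv)^\top\cv=\tfrac12\,\cv^\top\Si\cv .
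\]
The two left-hand sides add up to $\w^\top\K\Z\cv$.
Applying \eqref{eq:block} to the vector $(\w;\cv)$, we conclude that
\[
2\,\w^\top\PP\Pii\Q^\top\w\;=\;2\,\w^\top\K\Z\cv-\cv^\top\Si\cv\;<\;\w^\top\HH\w . \qedhere
\]
\end{proof}

The second lemma supplies the thresholds.
It is a bisection based on Lemma~\ref{lem:sketch}(i) and is proved in Appendix~\ref{sec:app_estimate}.

\begin{lemma} \label{lem:estimate}
In the setting of Theorem~\ref{thm:extract}, let $\bar\sigma_j=\max\{\sigma_j(\M),\tau\}$.
From the factors of $\E$ and $\OM(\log(\ell/\eta))$ evaluations of $\ind(\Sm_\mu(\E))$,
one can compute $\theta_j$ such that $\theta_j=0$ if $\bar\sigma_j=0$, and otherwise
\[
\bar\sigma_j/(1-\eta)\;<\;\theta_j\;\le\;(1+6\eta)\,\bar\sigma_j .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Compute $\theta_{k+1},\ldots,\theta_{p+1}$ and set $\theta=\theta_{k+1}$.
Select indices $j_1<\cdots<j_g$ as follows.
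Let $j_1=k+1$, and let $j_{a+1}$ be the first $j\in(j_a,p+1]$ with $(1+3\eta)\theta_j<\theta_{j_a}$, if there is one.
Starting from $\B^{(g+1)}=\E$, we construct $\B^{(g)},\ldots,\B^{(1)}$,
all supported on $\range(\widehat\E)$, such that
\begin{equation} \label{eq:chain}
\begin{gathered}
\rk(\B^{(a)})=\min\{\rk(\E),\,j_a-1\},\qquad
\|\M-\B^{(a)}\|_2\le(1+\eta)\,\theta_{j_a},\\
\rk(\B^{(a+1)}-\B^{(a)})=\rk(\B^{(a+1)})-\rk(\B^{(a)}).
\end{gathered}
\end{equation}

(1) Suppose that $\rk(\E)<j_a$. Then $\B^{(a+1)}=\E$, and we let $\B^{(a)}=\E$.
The norm bound follows from \eqref{eq:floor} and $\tau\le\theta_{j_a}$.

(2) Suppose that $\rk(\E)\ge j_a$. Let $\mu=\theta_{j_a}$ and $h=j_a-1$.
We have $\mu>0$, because $\bar\sigma_{j_a}=0$ would give $\N=\0$ and $\rk(\E)<j_a$.
Let $\B^{(a+1)}=\LL\R^\top$ be a full-rank factorization, which has more than $h$ columns, and put
\[
\HH=\Sm_\mu(\E-\B^{(a+1)}),\qquad
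\PP=\frac1\mu\,\Y(\mu)^\top\begin{bmatrix}\LL\\ \0\end{bmatrix},\qquad
\Q=\Y(\mu)^\top\begin{bmatrix}\0\\ \R\end{bmatrix}.
\]
We check the hypotheses of Lemma~\ref{lem:split}.
The matrix $[\PP,\Q]$ has full column rank because $\Y(\mu)^\top$ is injective on $\DM$.
If $a=g$, then $\HH=\I$. If $a<g$, then
\[
\|\M-\B^{(a+1)}\|_2\;\le\;(1+\eta)\,\theta_{j_{a+1}}\;<\;\frac{1+\eta}{1+3\eta}\,\mu\;<\;(1-\eta)\,\mu,
\]
so $\HH\succ\0$ by Lemma~\ref{lem:sketch}(i).
Finally, $\HH-\K=\Sm_\mu(\E)$ and $\sigma_{h+1}(\M)<(1-\eta)\mu$,
so $\ind(\HH-\K)\le h$ by the same lemma.

Take $\Pii$ from Lemma~\ref{lem:split} and let $\B^{(a)}=\LL(\I-\Pii)\R^\top$.
The rank conditions in \eqref{eq:chain} hold because $\Pii$ is idempotent. Moreover,
\[
\Sm_\mu(\E-\B^{(a)})\;=\;\HH-\PP\Pii\Q^\top-\Q\Pii^\top\PP^\top\;\succ\;\0 .
\]
Lemma~\ref{lem:sketch}(i) now gives $\|\M-\B^{(a)}\|_2<(1+\eta)\mu$, which proves \eqref{eq:chain}.

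(3) The output is $\B=\B^{(1)}$, which satisfies \eqref{eq:extract1}.
Let $k+1\le j\le p+1$, and let $a$ be the largest index with $j_a\le j$.
By \eqref{eq:chain}, $\rk(\B^{(a)}-\B)\le j-k-1$.
By the selection rule, $\theta_{j_a}\le(1+3\eta)\theta_j$.
Hence \eqref{eq:weyl} gives
\[
\sigma_{j-k}(\M-\B)\;\le\;\|\M-\B^{(a)}\|_2
\;\le\;(1+\eta)(1+3\eta)(1+6\eta)\,\bar\sigma_j\;\le\;(1+14\eta)\,\bar\sigma_j .
\]
This is \eqref{eq:extract2} for $i\le p+1-k$. Larger $i$ follow by monotonicity.

(4) To bound the time, first compute a full-rank factorization $\E=\LL_0\R_0^\top$,
the products $\W_i=\Y_i^\top\diag(\LL_0,\R_0)$, and their Gram matrices.
This takes $\TO(Jn(r+\ell)\ell^{\omega-2})$ time.
Replace each $\W_i$ by a square matrix with the same Gram matrix.
This amounts to multiplying $\Y_i$ on the right by an orthonormal basis of $\range(\W_i)$,
which preserves the sketch property on $\range(\widehat\E)$.
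Store each $\B^{(a)}$ by its coefficients in the bases $\LL_0$ and $\R_0$.
Every evaluation of $\ind$ and every use of Lemma~\ref{lem:split} then involves matrices of order at most $2\ell$
and takes $\TO(\ell^\omega)$ time. Here $\ind$ and $\Z$ are read off from a diagonalizing congruence.
Forming the final factors takes $\OM(n\ell^{\omega-1})$ time.
\end{proof}

In the algorithms below a sketch is valid only with high probability.
If a step cannot be carried out, for instance because a matrix is not positive definite, the process stops.
The statements of Theorem~\ref{thm:extract} about $\range(\widehat\B)$ and about access to the $\Y_i$
hold by construction, whether or not the sketch is valid.

\subsection{The Block Lanczos Method} \label{sec:bounds:lanczos}

Let $J=1/\delta=\lceil200/\epsilon\rceil$, $h=p+s$, and $\alpha^2=2\ln\big(4(T+1)(J+1)/\rho\big)$.
At each time $b\in\{0,s,2s,\ldots\}$ the algorithm does the following.
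\begin{enumerate}
\item
Apply Lemma~\ref{lem:lanczos} to $\M_b$, with failure probability $\rho/(2T+2)$, to get $\B$ and $\tau$.
Let $\N=\M_b-\B$.
\item
For each grid point $\mu_i$ of $\tau$, draw $\G_i\in\RB^{(m+n)\times r}$ with independent $N(0,1/r)$ entries,
where $r=\lceil18(2h+2s+\alpha^2)/\delta^2\rceil$, and compute
\[
\Y_i\;=\;\phi(\widehat\N/\mu_i)\,\G_i .
\]
\item
At each time $t\in[b,b+s)$, apply Theorem~\ref{thm:extract} with $\eta=7\delta$ to
$\E_t=\B+\sum_{b<a\le t}\uu_a\vv_a^\top$, and output the result.
\end{enumerate}
The $\Y_i$ are combinations of the blocks of the Krylov matrix $[\G,\widehat\N\G,\ldots,\widehat\N^d\G]$,
where $\G=[\G_0,\ldots,\G_J]$ and $d$ is the degree of $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
Horner's rule computes all $\Y_i$ together in $d$ passes and $\OM(nJr)$ space.
Step~3 makes no pass. With Lemmas~\ref{lem:poly} and~\ref{lem:lanczos}, this gives the stated costs.

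Fix $b$. Let $\DM$ be spanned by a basis of $\range(\widehat\B)$, followed by the vectors
$(\uu_t;\0)$ and $(\0;\vv_t)$ for $b<t<b+s$.
There are at most $2h+2s$ vectors in this list.
Fix $i$ and condition on all randomness except $\G_i$.
The outputs up to time $t$ depend on $\G_i$ only through the products
$\Y_i^\top\x=\G_i^\top\phi(\widehat\N/\mu_i)\x$, where $\x$ has appeared in the list by time $t$.
The next update is therefore a function of these products.
So Lemma~\ref{lem:gaussian} applies to the vectors $\phi(\widehat\N/\mu_i)\x$.
By the union bound, with probability at least $1-\rho$, every call to Lemma~\ref{lem:lanczos} succeeds
and every $\G_i$ is a $\delta$-embedding of $\phi(\widehat\N/\mu_i)\DM$.

Assume this event. The eigenvalues $y$ of $\widehat\N/\mu_i$ satisfy $|y|\le1/(1+\delta)$.
By Lemma~\ref{lem:poly},
\[
\big|\phi(y)^{-2}-(1-y)\big|\;\le\;\frac{2\delta}{1-\delta}\;\le\;3\delta .
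\]
Thus $\phi(\widehat\N/\mu_i)$ is a $3\delta$-sketch of $\I-\widehat\N/\mu_i$ on $\RB^{m+n}$.
By Lemmas~\ref{lem:sketch}(iii) and~\ref{lem:grid}, the $\Y_i$ form a resolvent sketch of $\N$ on $\DM$
with floor $\tau$ and error $7\delta$.
For $b\le t<b+s$, the matrix $\E_t$ is supported on $\DM$ and $\M_t=\N+\E_t$. By \eqref{eq:weyl},
\[
\tau\;\le\;(1+\delta)^3\sigma_{p+s+1}(\M_b)\;\le\;(1+\delta)^3\sigma_{p+1}(\M_t).
\]
Now \eqref{eq:guarantee} follows from \eqref{eq:extract2}, since $(1+98\delta)(1+\delta)^3\le1+\epsilon$.
\end{proof}

\subsection{The Recursive Method} \label{sec:bounds:recursive}

A wide sketch lasts for many updates but is slow to use.
A narrow sketch is fast to use but must be replaced often.
We keep sketches of all widths and compute each one from a sketch about twice as wide.

Let $s_j=2^jp$, and let $\Lambda$ be the least $j\ge0$ with $s_j\ge n$. Put
\begin{gather*}
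J=\frac1\delta=\Big\lceil\frac{112(\Lambda+1)^2}{\epsilon}\Big\rceil,\qquad
\eta=4(\Lambda+1)\delta,\qquad
\alpha^2=2\ln\frac{2(\Lambda+1)(T+1)(J+1)}{\rho},\\
h_j=p+4s_j,\qquad
r_j=\min\big\{m+n,\ \lceil18(18s_j+\alpha^2)/\delta^2\rceil\big\}.
\end{gather*}

{\bf Nodes.}
For $0\le j\le\Lambda$, a node of level $j$ is \emph{born} at each time $b\in\{0,s_j,2s_j,\ldots\}$.
It stores the factors of a matrix $\B$ and a resolvent sketch, of width $r_j$, of $\N=\M_b-\B$.
The matrix $\N$ is never formed.
The \emph{window} of the node is the set of times $t\le T$ in $[b,\,b+4s_j]$.
Its subspace $\DM$ is spanned by $\range(\widehat\B)$ and by $(\uu_t;\0)$ and $(\0;\vv_t)$ for $t>b$ in the window.
For $t$ in the window,
\[
\M_t=\N+\E_t,\qquad\text{where } \E_t=\B+\sum_{b<a\le t}\uu_a\vv_a^\top \text{ is supported on }\DM .
\]
At time $t$, the \emph{active} node of level $j$ is the one born at time $s_j\max\{\lfloor t/s_j\rfloor-1,\,0\}$.
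Its age is less than $2s_j$.

{\bf The algorithm.}
A node of level $\Lambda$ has $\B=\M_b$, $\N=\0$, $\tau=0$, and $\Y_0=\I$. This sketch has error zero.
A node of level $j<\Lambda$ born at time $b'$ is computed from its \emph{parent},
the node of level $j+1$ that is active at time $b'$.
Below, unprimed symbols refer to the parent.
\begin{enumerate}
\item
Apply Theorem~\ref{thm:extract} to $\E_{b'}$, with both rank parameters equal to $h_j$, to get $\B'$ and $\theta$.
Set $\tau'=(1+3\eta)\theta$.
\item
For each grid point $\mu_i$ of $\tau'$, compute the Cholesky factorization
$\Sm_{\mu_i}(\E_{b'}-\B')=\C_i\C_i^\top$ and set
\[
\Y_i'\;=\;\Y(\mu_i)\,\C_i^{-\top}\,\G_i .
\]
Here $\G_i\in\RB^{r_{j+1}\times r_j}$ has fresh independent $N(0,1/r_j)$ entries,
except that $\G_i=\I$ if $r_j=m+n$.
\end{enumerate}
The output at time $t$ comes from applying Theorem~\ref{thm:extract}, with parameters $k$ and $p$,
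to the active node of level $0$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
In parts (1) and (2) we regard each node as computed at its birth.
The delays introduced in part (3) do not change the outputs.

If a node of level $j$ is born at time $b'$ and its parent at time $b$, then $b\le b'$ and
$b'+4s_j<b+2s_{j+1}+4s_j=b+4s_{j+1}$.
So the window of a node lies in the window of its parent.
Since $\range(\widehat\B')\subset\range(\widehat\E_{b'})$, we also have $\DM'\subset\DM$.

(1) {\bf Randomness.}
Fix a node and one of its Gaussian matrices $\G_i$, and condition on all other randomness.
This fixes everything up to the birth of the node, including $\B'$ and the matrix $\W=\C_i^{-1}\Y(\mu_i)^\top$.
List a basis of $\range(\widehat\B')$, followed by the update vectors of the window in order of arrival.
The list spans $\DM'$ and has at most $2h_j+8s_j\le18s_j$ vectors.

We claim that the outputs up to time $t$ depend on $\G_i$ only through the products
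$(\Y_i')^\top\x=\G_i^\top\W\x$, where $\x$ has appeared in the list by time $t$.
Indeed, Theorem~\ref{thm:extract} and the Cholesky factorizations in Step~2
use the sketch of a node only on the span of such vectors.
So these products determine the matrix $\B$, the floor, and the factors $\C$ of each child.
By the formula in Step~2, they also determine the action of the child's sketch on its own listed vectors,
which lie in the same span.
By induction the same holds for all descendants.
All other nodes depend on $\G_i$ only through the updates. This proves the claim.

Hence each update is a function of the products seen so far, and Lemma~\ref{lem:gaussian} applies.
By the union bound, with probability at least $1-\rho$, every $\G_i$ is a $\delta$-embedding
of its subspace $\W\DM'$. Assume this event.

(2) {\bf Error.}
We show by downward induction on $j$ that every node of level $j$ is computed successfully,
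that its sketch has error at most $4(\Lambda-j)\delta\le\eta$ on its subspace, and that its floor satisfies
\begin{equation} \label{eq:floor_induction}
\tau\;\le\;(1+11\eta)^{\Lambda-j}\,\sigma_{p+1}(\M_t)\qquad\text{for all $t$ in its window}.
\end{equation}
This is clear for $j=\Lambda$.
For $j<\Lambda$, let $\N'=\M_{b'}-\B'=\N+(\E_{b'}-\B')$.
By \eqref{eq:extract1}, we have $\tau'\ge\tau$ and $\|\N'\|_2\le(1+\eta)\theta\le\tau'$.
Since $1+\eta<(1-\eta)(1+3\eta)$, every grid point of $\tau'$ satisfies $\|\N'\|_2<(1-\eta)\mu_i$.
The Cholesky factors therefore exist by Lemma~\ref{lem:sketch}(i).
By Lemma~\ref{lem:sketch}(ii), the matrix $\Y(\mu_i)\C_i^{-\top}$ is a sketch of $\I-\widehat\N'/\mu_i$
with the same error as the parent.
Lemmas~\ref{lem:sketch}(iii) and~\ref{lem:grid} add $4\delta$ to this error.
Next,
\[
\tau'\;\le\;(1+3\eta)(1+6\eta)\max\{\sigma_{h_j+1}(\M_{b'}),\,\tau\}
\;\le\;(1+11\eta)\max\{\sigma_{h_j+1}(\M_{b'}),\,\tau\}.
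\]
For $t$ in the window, \eqref{eq:weyl} gives $\sigma_{h_j+1}(\M_{b'})\le\sigma_{p+1}(\M_t)$.
As the windows are nested, \eqref{eq:floor_induction} follows.

By \eqref{eq:extract2} and \eqref{eq:floor_induction} at level $0$, the outputs satisfy \eqref{eq:guarantee},
because
\[
(1+14\eta)^{\Lambda+1}\;\le\;\exp\big(56(\Lambda+1)^2\delta\big)\;\le\;e^{\epsilon/2}\;\le\;1+\epsilon .
\]

(3) {\bf Time.}
Consider a node of level $j<\Lambda$ and let $r=r_{j+1}\le2n$.
The factors of $\E_{b'}$ have $\OM(s_j)=\OM(r)$ columns.
Steps 1 and 2 thus take $\TO(Jnr^{\omega-1})$ time.
The nodes born at time $0$ are computed during preprocessing, in $\TO(n^\omega/\epsilon)$ total time.
A node born at time $b'>0$ is not active before time $b'+s_j$, and its parent is complete at time $b'$.
We spread its computation evenly over these $s_j$ updates.
Since $r/s_j=\TO(\delta^{-2})$, the cost per update is
\[
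\TO\Big(J\,n\,r^{\omega-2}\,\frac{r}{s_j}\Big)\;=\;\TO\big(n^{\omega-1}/\epsilon^3\big).
\]
A node of level $\Lambda$ is obtained from the previous one by adding $s_\Lambda=\Theta(n)$ updates.
This is one matrix product, and it costs $\OM(n^{\omega-1})$ per update when spread in the same way.
There are $\OM(\log n)$ levels.

Finally, each output applies Theorem~\ref{thm:extract} with $\ell=\OM(p)$ and $r_0=\TO(p/\epsilon^2)$.
This takes $\TO\big(np^{\omega-1}/\epsilon^3+(p-k)p^\omega\big)$ time.
\end{proof}

\section{Lower Bounds} \label{sec:lower}

In this section the matrices are $n\times n$ and the updates are fixed in advance.
The algorithm carries at most $S$ bits from one time step to the next.
It has unlimited time and free access to a random string.
Any access to the stored matrix counts as a pass.

\subsection{Space and Passes}

The first theorem shows that the block size in Theorem~\ref{thm:passes} has to grow linearly in $s$,
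up to the size of a word.

\begin{theorem} \label{thm:lower_space}
There is a constant $c>0$ such that the following holds for large $n$, $n\le S\le cn^2$, and $T\ge S/(cn)$.
Suppose that for every sequence \eqref{eq:updates} with entries in $\{0,\pm1\}$ and for every $t$,
the algorithm achieves $\|\M_t-\B_t\|_2\le2\sigma_2(\M_t)$ with probability at least $0.9$.
Then on some such sequence it makes at least $c\,nT/S$ passes in expectation.
\end{theorem}

The second theorem shows that the per-vector guarantee of \cite{musco} cannot be added to Theorem~\ref{thm:passes}.

\begin{theorem} \label{thm:lower_vector}
Let $n$ be large and $S\le n^2/10$.
Suppose that for every sequence \eqref{eq:updates} and every $t$, with probability at least $0.9$,
the algorithm outputs a unit vector $\z$ with $\|\M_t^\top\z\|_2^2\ge(1-10^{-7})\,\sigma_1^2(\M_t)$.
Then on some sequence it makes at least $0.1\lfloor T/2\rfloor$ passes in expectation.
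\end{theorem}

\subsection{Proof of the Theorems}

Both proofs recover a random matrix from the memory, one column at a time.
Price \& Xun \cite{price} use a similar reconstruction for one-pass PCA.
We write $H_2$ for the binary entropy function, so that $1-H_2(1/4)>0.18$.

\begin{proof}[Proof of Theorem~\ref{thm:lower_space}]
Let $\X\in\{\pm1\}^{n\times s}$ be uniformly random, with $s\le n$.
Let $\Omega$ contain each position of $\X$ independently with probability $q$,
and let $\X_\Omega$ be $\X$ with the other entries set to zero.
For a matrix with independent centered entries, Lata{\l}a's theorem \cite{latala} bounds the expected norm
by a constant times the sum of the largest row standard deviation, the largest column standard deviation,
and the fourth root of the sum of the fourth moments.
Hence $\mathbb E\|\X_\Omega\|_2=\OM(q^{1/4}\sqrt n)$.
Fix a constant $q$ such that $\|\X_\Omega\|_2\le\sqrt n/20$ with probability at least $0.99$.
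Put $c=q/280$ and $s=\lceil6S/(qn)\rceil\le7S/(qn)$. Then $s\le n$ and $2s\le T$.

Let $\M_0=[\X,\0]$, and divide time into phases of $2s$ updates.
Each phase draws a fresh $\Omega$ and a uniform $j\in\{1,\ldots,s\}$.
Its first $s$ updates erase the entries outside $\Omega$, one column at a time, but leave column $j$ unchanged.
Its last $s$ updates restore $\M_0$.
At the middle of the phase, $\sigma_2(\M_t)\le\|\X_\Omega\|_2$.
If this is at most $\sqrt n/20$ and the output is correct, then column $j$ of $\B_t$
is within $\sqrt n/10$ of column $j$ of $\X$.
Their signs then differ in at most $n/100$ positions.

Suppose that in the first half of some phase a pass is made with probability at most $0.1$.
Let $W$ be the memory at the start of that phase.
Let $\Xi$ consist of $\Omega$, the entries of $\X$ outside $\Omega$, and the random string.
From $(W,\Xi)$ we can simulate the first half of the phase for every $j$.
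We guess column $j$ of $\X$ from the signs of the output, and we guess all ones if a pass is requested.
Let $e_{ij}$ be the probability that the guess for $X_{ij}$ is wrong.
The average of the $e_{ij}$ is at most $0.1+0.1+0.01+0.01<1/4$.

The simulation for $j$ does not use column $j$ of $\Omega$.
So the error probability is still $e_{ij}$ when we condition on $(i,j)\in\Omega$.
Given $\Xi$, the entries of $\X$ in $\Omega$ are independent and uniform.
By Fano's inequality and the concavity of $H_2$,
\[
S\;\ge\;I(W;\X\mid\Xi)\;\ge\;\sum_{i,j}I(W;X_{ij}\mid\Xi)
\;\ge\;\sum_{i,j}q\,\big(1-H_2(e_{ij})\big)\;\ge\;0.18\,qns\;>\;S .
\]
This is a contradiction.
The expected number of passes is therefore at least $0.1\lfloor T/(2s)\rfloor\ge c\,nT/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower_vector}]
Let the first row of $\M_0$ be zero, and let the other rows form a uniform $\X\in\{\pm1\}^{(n-1)\times n}$.
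For large $n$, we have $\|\X\|_2\le3\sqrt n$ with probability at least $0.99$ \cite[Theorem 5.31]{vershynin}.
A phase adds $100\sqrt n\,\e_1\e_j^\top$ for a uniform $j$ and then removes it.

Consider the middle of a phase. Let $\av=\M_t\e_j$, so that $10^4n\le\|\av\|_2^2\le10001\,n$.
Let $\z=(z_1;\w)$ be a correct output, with its sign chosen so that $\av^\top\z\ge0$.
If $\|\X\|_2\le3\sqrt n$, then
\[
(1-10^{-7})\|\av\|_2^2\;\le\;\|\M_t^\top\z\|_2^2\;\le\;(\av^\top\z)^2+9n\|\w\|_2^2 .
\]
Put $\Delta=\big\|\,\|\av\|_2\,\z-\av\,\big\|_2^2$. Then $\|\av\|_2^2\|\w\|_2^2\le2(n+\Delta)$, and so
\[
\Delta\;\le\;2\big(\|\av\|_2^2-(\av^\top\z)^2\big)\;\le\;0.0021\,n+0.0036\,(n+\Delta).
\]
Thus $\Delta<0.006\,n$. It follows that $z_1>0$, so the sign of $\z$ can be fixed without knowing $\av$.
It also follows that the signs of $\w$ agree with column $j$ of $\X$ in at least $99\%$ of the positions.

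Suppose that in the first step of some phase a pass is made with probability at most $0.1$.
As in the previous proof, the memory and the random string then predict the entries of $\X$
with average error below $1/4$.
Fano's inequality gives $S\ge0.18\,n(n-1)$, a contradiction.
\end{proof}

\section{Conclusions and Discussions}

We have shown that a big block size gives a polynomial saving for a changing matrix, without any spectral gap.
First, one run of the block Lanczos method serves a number of updates proportional to its block size.
Second, a hierarchy of sketches maintains a $(1+\epsilon)$ approximation in all unitarily invariant norms,
against an adaptive adversary, in $\TO(n^{\omega-1})$ worst-case time for fixed $k$ and $\epsilon$.
Third, the inverse relation between space and passes is unavoidable,
and approximate singular vectors admit no such trade-off.

Several questions remain open.
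We have not shown that the time $n^{\omega-1}$ or the factor $\epsilon^{-3}$ is optimal.
Our upper bounds are in exact arithmetic, so they match the lower bound only up to the number of bits per stored number.
A finite-precision analysis of the rank reduction step would be needed to close this gap and to guide an implementation.

\appendix

\section{Proof of Lemmas~\ref{lem:poly} and~\ref{lem:lanczos}} \label{sec:app_prelim}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We have $(1-y)^{-1/2}=\sum_{j\ge0}c_jy^j$ with $0<c_j\le1$.
For $|y|\le1/(1+\delta)$, the terms with $j\ge q$ contribute at most $\delta/16$,
for some $q=\OM(\delta^{-1}\log(1/\delta))$.
By \cite[Theorem 3.3]{sachdeva}, a truncated Chebyshev expansion of degree $d$ approximates $y^j$ on $[-1,1]$
within $2\exp(-d^2/(2j))$.
Take $d=\lceil\sqrt{2q\ln(32q/\delta)}\,\rceil$, and let $\phi$ be the sum of the first $q$ terms
with each $y^j$ replaced by this approximation.
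Then $|\phi(y)-(1-y)^{-1/2}|\le\delta/8$.
Hence $|\sqrt{1-y}\,\phi(y)-1|\le\delta/4$, and the claim follows by squaring.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lanczos}]
If $h\ge m$, take $\B=\M$ and $\tau=0$. Otherwise we use \cite[Theorem 1]{musco}.
After $\OM(\delta^{-1/2}\log n)$ iterations with block size $h$, the block Lanczos method returns
$\Q=[\q_1,\ldots,\q_h]$ with orthonormal columns such that, with probability at least $0.99$,
\[
\|\M-\Q\Q^\top\M\|_2\le(1+\delta)\,\sigma_{h+1}(\M),\qquad
\big|\,\|\M^\top\q_i\|_2^2-\sigma_i^2(\M)\big|\le\delta\,\sigma_{h+1}^2(\M)\quad(i\le h).
\]
Run $\OM(\log(2/\rho))$ independent copies in parallel.
For each residual $\N=\M-\Q\Q^\top\M$, run $\OM(\log(2/\rho))$ further copies on $\N$ with block size one,
and let $\tau_0$ be the largest resulting value of $\|\N^\top\q_1\|_2$.
With probability at least $1-\rho$, some residual has norm at most $(1+\delta)\sigma_{h+1}(\M)$,
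and every residual satisfies
\[
\|\N\|_2/(1+\delta)\;\le\;\sqrt{1-\delta}\,\|\N\|_2\;\le\;\tau_0\;\le\;\|\N\|_2 .
\]
Choose the copy with the smallest $\tau_0$, and return $\B=\Q(\Q^\top\M)$ and $\tau=(1+\delta)^2\tau_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:estimate}} \label{sec:app_estimate}

We first find a crude estimate.
Let $\E=\LL_0\R_0^\top$ be a full-rank factorization.
The eigenvalues of $(\LL_0^\top\LL_0)(\R_0^\top\R_0)$ are the nonzero $\sigma_i^2(\E)$.
Its characteristic polynomial gives their elementary symmetric functions $e_0=1,e_1,e_2,\ldots$, and
\[
\prod_{i\le j}\sigma_i^2(\E)\;\le\;e_j\;\le\;2^\ell\prod_{i\le j}\sigma_i^2(\E).
\]
Let $z=\max\{\sqrt{e_j/e_{j-1}},\,\tau\}$ if $j\le\rk(\E)$, and let $z=\tau$ otherwise.
Then $z$ is within a factor $2^\ell$ of $\max\{\sigma_j(\E),\tau\}$.
By \eqref{eq:floor}, $|\sigma_j(\M)-\sigma_j(\E)|\le2\tau$.
So $z$ is within a factor $\kappa=3\cdot2^\ell$ of $\bar\sigma_j$.
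If $z=0$, return $\theta_j=0$.

Otherwise set $a=\max\{\tau,z/\kappa\}$ and $b=\kappa z$. We maintain
\[
\tau\le a\le b,\qquad (1-\eta)\,a\;\le\;\bar\sigma_j\;\le\;(1+\eta)\,b .
\]
Let $\mu=\sqrt{ab}$. If $\ind(\Sm_\mu(\E))<j$, replace $b$ by $\mu$; otherwise replace $a$ by $\mu$.
Lemma~\ref{lem:sketch}(i) shows that the inequalities are preserved.
Each step halves $\log(b/a)$, so $b\le(1+\eta)a$ after $\OM(\log(\ell/\eta))$ steps.
Return $\theta_j=(1+3\eta)b$. Since $0<\eta\le1/9$,
\[
(1-\eta)\,\theta_j\;>\;(1+\eta)\,b\;\ge\;\bar\sigma_j,
\qquad
\theta_j\;\le\;\frac{(1+3\eta)(1+\eta)}{1-\eta}\,\bar\sigma_j\;\le\;(1+6\eta)\,\bar\sigma_j .
\]

\section{Analysis of the Matrix Norm Error} \label{sec:app_norm}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
The spectral norm bound is the case $i=1$ of \eqref{eq:guarantee}.
For the second bound, write $\sigma_i=\sigma_i(\M_t)$.
By \eqref{eq:guarantee} and \eqref{eq:weyl}, we have $\sigma_i(\M_t-\B_t)\le(1+\epsilon)\gamma_i$, where
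\[
\gamma_i\;=\;
\begin{cases}
\sigma_{k+i}& \text{if } i\le p-k,\\
\sigma_{p+1}& \text{if } p-k<i\le p+k,\\
\sigma_{i-k}& \text{if } i>p+k .
\end{cases}
\]
This is the sequence $\sigma_{k+1},\sigma_{k+2},\ldots$ with $2k$ extra copies of $\sigma_{p+1}$ inserted.
The sums of the first $a$ terms of the two sequences agree for $a\le p-k+1$.
For larger $a$ they differ by at most $2k\sigma_{p+1}$, while $\sum_{i\le a}\sigma_{k+i}\ge(p-k+1)\sigma_{p+1}$.
Either $p=m$ and $\sigma_{p+1}=0$, or $2k\le\epsilon(p-k+1)$. In both cases,
\[
\sum_{i\le a}\sigma_i(\M_t-\B_t)\;\le\;(1+\epsilon)^2\sum_{i\le a}\sigma_i\big(\M_t-[\M_t]_k\big)
\qquad\text{for all } a .
\]
The Ky Fan dominance theorem \cite{horn} extends this to every unitarily invariant norm.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{adil} D.~Adil and T.~Saranurak.
Decremental $(1+\epsilon)$-approximate maximum eigenvector: dynamic power method. arXiv:2402.17929, 2024.

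\bibitem{alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication. In {\em SODA}, 2025.

\bibitem{arbenz} P.~Arbenz and G.~H. Golub.
On the spectral decomposition of Hermitian matrices modified by low rank perturbations with applications.
{\em SIAM J. Matrix Anal. Appl.}, 9, 1988.

\bibitem{bakshi} A.~Bakshi and S.~Narayanan.
Krylov methods are (nearly) optimal for low-rank approximation. In {\em FOCS}, 2023.

\bibitem{brand} M.~Brand.
Fast low-rank modifications of the thin singular value decomposition. {\em Linear Algebra Appl.}, 415, 2006.

\bibitem{brand2019} J.~van~den Brand, D.~Nanongkai, and T.~Saranurak.
Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. In {\em FOCS}, 2019.

\bibitem{bunch} J.~R. Bunch and C.~P. Nielsen.
Updating the singular value decomposition. {\em Numer. Math.}, 31, 1978.

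\bibitem{bcs} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
{\em Algebraic Complexity Theory}. Springer, 1997.

\bibitem{chu} M.~T. Chu, R.~E. Funderlic, and G.~H. Golub.
A rank-one reduction formula and its applications to matrix factorizations. {\em SIAM Rev.}, 37, 1995.

\bibitem{clarkson} K.~L. Clarkson and D.~P. Woodruff.
Numerical linear algebra in the streaming model. In {\em STOC}, 2009.

\bibitem{dumas} J.-G. Dumas and C.~Pernet.
Symmetric indefinite triangular factorization revealing the rank profile matrix. In {\em ISSAC}, 2018.

\bibitem{ghashami} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff.
Frequent directions: simple and deterministic matrix sketching. {\em SIAM J. Comput.}, 45, 2016.

\bibitem{gu} M.~Gu and S.~C. Eisenstat.
A stable and fast algorithm for updating the singular value decomposition. Technical report, Yale University, 1993.

\bibitem{halko} N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
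Finding structure with randomness. {\em SIAM Rev.}, 53, 2011.

\bibitem{horn} R.~A. Horn and C.~R. Johnson.
{\em Matrix Analysis}, 2nd edition. Cambridge University Press, 2012.

\bibitem{kacham} P.~Kacham and D.~P. Woodruff.
Reduced-rank regression with operator norm error. In {\em COLT}, 2021.

\bibitem{latala} R.~Lata{\l}a.
Some estimates of norms of random matrices. {\em Proc. Amer. Math. Soc.}, 133, 2005.

\bibitem{musco} C.~Musco and C.~Musco.
Randomized block Krylov methods for stronger and faster approximate singular value decomposition.
In {\em NIPS}, 2015.

\bibitem{overmars} M.~H. Overmars and J.~van Leeuwen.
Worst-case optimal insertion and deletion methods for decomposable searching problems.
{\em Inform. Process. Lett.}, 12, 1981.

\bibitem{price} E.~Price and Z.~Xun.
Spectral guarantees for adversarial streaming PCA. In {\em FOCS}, 2024.

\bibitem{sachdeva} S.~Sachdeva and N.~K. Vishnoi.
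Faster algorithms via approximation theory. {\em Found. Trends Theor. Comput. Sci.}, 9, 2014.

\bibitem{simchowitz} M.~Simchowitz, A.~El~Alaoui, and B.~Recht.
Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In {\em STOC}, 2018.

\bibitem{sou} K.~C. Sou and A.~Rantzer.
On a generalized matrix approximation problem in the spectral norm. {\em Linear Algebra Appl.}, 436, 2012.

\bibitem{spielman} D.~A. Spielman and N.~Srivastava.
Graph sparsification by effective resistances. {\em SIAM J. Comput.}, 40, 2011.

\bibitem{vershynin} R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

\bibitem{wzz} S.~Wang, Z.~Zhang, and T.~Zhang.
Improved analyses of the randomized power method and block Lanczos method. arXiv preprint, August 2015.

\bibitem{zha} H.~Zha and H.~D. Simon.
On updating problems in latent semantic indexing. {\em SIAM J. Sci. Comput.}, 21, 1999.

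\end{thebibliography}

\end{document}
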